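\documentclass[leqno,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\numberwithin{equation}{section}

\title{The exact worst-case transmission rate for networked control with zero-order hold and non-small delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Networked Control Systems in which $N$ sensor nodes send samples to zero-order holds, with delays that may span any number of sampling intervals. The plant is only known to satisfy a dissipation inequality with gain $\gamma_i$ for the error of node $i$, and the delay of this node is at most $\eta_i$, where $\gamma_i\eta_i<1$. We show that the infimum of the packet rates at which some protocol makes all such plants input-to-state stable is $\sum_i\gamma_i/\Theta(\gamma_i\eta_i)$, with an explicit function $\Theta$. Periodic sampling works at every larger rate. For every smaller rate and every bound on bursts, there is a linear plant of order $N+1$ with time-varying polytopic uncertainty that no causal protocol stabilizes. For equal gains and equal delay bounds, it follows that Round-Robin (RR) has the largest guaranteed transmission interval among all protocols. Try-Once-Discard (TOD) shares this property when the delays are small, but not in general. For a constant delay strictly between $N-1$ and $N$ transmission intervals, we construct a plant that is stable under RR and unstable under TOD for every choice of the weights.
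\end{abstract}

\section{Introduction}

In a Networked Control System (NCS), the sensors compete for a channel that carries a limited number of packets and delivers them late. A protocol decides who transmits. The two standard choices are Round-Robin (RR), which serves the nodes in turn, and Try-Once-Discard (TOD), which serves the node with the largest error \cite{WYB}. The basic design questions are how often one has to transmit, and which protocol needs the fewest transmissions.

Explicit bounds on the Maximum Allowable Transmission Interval (MATI) were derived from gain properties of the plant in \cite{NT,CTN}. Small delays, which end before the next transmission, were included in \cite{HTWN,DHWH}. Liu, Fridman and Hetel removed this restriction, first for RR \cite{LFH12} and then for weighted TOD \cite{LFH}; see also \cite{TH}. All these conditions are sufficient ones for a given protocol or family of protocols. The Linear Matrix Inequalities (LMIs) of \cite{LFH} also raise a question. For two nodes one set of LMIs covers both protocols, while for four nodes the reported results for TOD are worse than those for RR, although TOD uses more information. It was not known whether this is due to the analysis or to the protocol.

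Exact results are available mainly without delay. The $L_2$ gain of the sample-and-hold error is $2T/\pi$ for intervals up to $T$ \cite{Mir07}. Upper bounds with delay were given in \cite{KL,CKF}, and discrete-time gains for delayed packets were studied in \cite{SH}. For a single delay-free link with a freely designed controller, the optimality of uniform sampling was studied in \cite{Mir15,AH1}. Antunes and Hespanha \cite{AH2} showed in this setting that event-triggering cannot improve both the $\ell_2$ gain and the average rate. Their construction of a disturbance that reacts to the scheduler is the closest predecessor of our lower bound.

In the present paper we answer both design questions for Zero-Order Holds (ZOHs) and for the class of plants with given gains $\gamma_1,\dots,\gamma_N$. There is no restriction on the number of packets in flight. If the delay of node $i$ is at most $\eta_i$ and $\gamma_i\eta_i<1$, then the critical packet rate is
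\[
R=\sum_{i=1}^N\frac{\gamma_i}{\Theta(\gamma_i\eta_i)},
\]
where $T=\Theta(\eta)$ satisfies
\begin{equation}\label{eq:implicit}
\tan\Big(\frac\pi4+\frac r2\Big)-\tan\Big(\frac\pi4-\frac{T-r}2\Big)=\frac1{m+1},
\quad \eta=mT+r,\quad m=\Big\lfloor\frac\eta T\Big\rfloor .
\end{equation}
Every rate above $R$ is achieved by periodic sampling (Theorem \ref{thm:suff}). Below $R$, with any bound on bursts, one linear polytopic plant defeats all causal protocols, including event-triggered and random ones that see the full state (Theorem \ref{thm:nec}). Thus RR is optimal for nodes with equal gains and delay bounds. For such nodes TOD is optimal under small delays, and it always achieves at least $\pi/4$ of the optimal interval (Theorem \ref{thm:todpos}). However, weighted TOD is strictly worse than RR when the delay is strictly between $N-1$ and $N$ transmission intervals (Theorem \ref{thm:todneg}). For two nodes, this failure begins exactly where the delays cease to be small.

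The main difficulty is the lower bound. With non-small delays the error depends on all the packets in flight, so the sampling intervals cannot be treated one by one. Lemma \ref{lem:lower} gives a causal signal whose energy balance, under any schedule, is bounded below in terms of the number of packets alone. The other tools are classical: the Schur test, completion of squares as in Wirtinger's inequality, a minimum of quadratic forms as in \cite{GC}, and the idea of proving necessity of a small-gain condition by a time-varying perturbation \cite{Sh}.

\medskip
{\bf Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the essential supremum, $a_+=\max\{a,0\}$ and $\Z_+=\{0,1,\dots\}$. A star marks a block of a matrix that is determined by symmetry. For a sequence of sampling instants, $\sigma(t)$ is the last instant not exceeding $t$, and $\sigma^+(t)$ is the first one after $t$. The letter $c_0$ stands for a positive constant that may change from line to line.

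\section{Problem formulation}

\subsection{The NCS and the class of plants}

The plant, together with a controller designed for an ideal network, is described by
\begin{equation}\label{eq:plant}
\dot x=F(t,x,\hat y,\omega),\qquad y_i=C_ix\in\R^{n_i},\quad i=1,\dots,N,\quad t\ge0 .
\end{equation}
Here $\omega$ is an essentially bounded disturbance and $\hat y_i$ is the output of the $i$-th ZOH. Solutions are locally absolutely continuous.

At the instants $0\le s_0\le s_1\le\cdots$, where $s_k\to\infty$, a node $i_k$ sends the sample $y_{i_k}(s_k)$. Each packet of node $i$ arrives after a delay in $[0,\eta_i]$. The ZOH holds the most recently taken sample among those that have arrived, so packets may overtake each other. Before the first arrival it holds an arbitrary initial value. The network-induced errors are $\eps_i=y_i-\hat y_i$, and $\eps(0)$ is the error with respect to the initial held values.

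\begin{defi}
Let $\gamma=(\gamma_1,\dots,\gamma_N)$ with $\gamma_i>0$. The plant \eqref{eq:plant} belongs to the class $\cP(\gamma)$ if there are $\alpha,c_1,c_2,c_3>0$ and a $C^1$ function $V$ with $c_1|x|^2\le V(x)\le c_2|x|^2$ such that, for all arguments of $F$,
\begin{equation}\label{eq:diss}
\dot V+2\alpha V+|\dot y|^2\le|\Gamma\eps|^2+c_3|\omega|^2,
\qquad \Gamma={\rm diag}\{\gamma_iI_{n_i}\}.
\end{equation}
\end{defi}

\begin{rk}
Inequality \eqref{eq:diss} is a node-wise form of the gain assumption of the emulation approach \cite{NT,CTN}. Consider the linear NCS of \cite{LFH}, $\dot x=Ax+BK\hat y+B_\omega\omega$, $y=Cx$. With $A_c=A+BKC$ and $V=x^TPx$, $P>0$, inequality \eqref{eq:diss} is the LMI
\[
\begin{bmatrix}
PA_c+A_c^TP+2\alpha P&-PBK&PB_\omega&A_c^TC^T\\
*&-\Gamma^2&0&-K^TB^TC^T\\
*&*&-c_3I&B_\omega^TC^T\\
*&*&*&-I
\end{bmatrix}\le0 .
\]
If $A_c$ is Hurwitz, it is feasible for large $\gamma_i$. For time-varying polytopic uncertainty it is imposed at the vertices.
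\end{rk}

The NCS is input-to-state stable (ISS) with respect to $x$ if there are $c_0,\delta>0$ such that all solutions, for all admissible delays, satisfy
\[
|x(t)|^2\le c_0e^{-\delta t}\big(|x(0)|^2+|\eps(0)|^2\big)+c_0\|\omega\|_\infty^2 .
\]
Below, ISS always has this meaning.

\subsection{Scheduling protocols}

A \emph{protocol} is any causal rule for choosing the instants $s_k$ and the nodes $i_k$. It may use the present state and the entire past of the state, the uncertain parameters and the transmissions. It may also be random. It has \emph{rate $f$ and burst size $N_0$} if every time interval of length $L$ contains at most $fL+N_0$ transmissions. For example, every protocol with $s_k=kh$ has rate $1/h$ and burst size $1$.

RR serves the nodes cyclically. To define TOD, let $e_i(t)$ be the difference between $y_i(t)$ and the last value \emph{sent} by node $i$, or the initial held value if there is none. At a transmission instant, $e_i(s_k)$ denotes the value just before the transmission. As in \cite{LFH}, weighted TOD chooses $i_k$ to maximize $e_i^T(s_k)Q_ie_i(s_k)$, where $Q_i>0$. Note that $e_i$ and $\eps_i$ may differ while a packet of node $i$ is in flight.

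\subsection{The critical sampling interval}

For $m\in\Z_+$, $\kappa=1/(m+1)$ and $p\in[1-\kappa,1)$, put
\begin{equation}\label{eq:param}
\begin{array}{ll}
M=p+\kappa,&\quad T=2\arctan M-2\arctan p,\\[2pt]
r=2\arctan M-\pi/2,&\quad \eta=mT+r .
\end{array}
\end{equation}
Then $0\le r<T$ and \eqref{eq:implicit} holds. For fixed $m$, $T$ strictly decreases with $p$. The derivative $d\eta/dp$ has the sign of
\[
(m+1)(1+p^2)-m(1+M^2)=(p-m\kappa)^2+\kappa>0 .
\]
At $p=1-\kappa$ we have $T=2\arctan\frac1{2m+1}$ and $\eta=mT$. As $p\to1$, the pair $(\eta,T)$ tends to the corresponding point for $m+1$. Therefore \eqref{eq:param} defines a continuous, strictly decreasing bijection
\[
\Theta:[0,1)\to(0,\pi/2],\qquad \Theta(\eta)=T .
\]
For $\gamma_i\eta_i<1$ we set
\begin{equation}\label{eq:R}
T_i=\frac{\Theta(\gamma_i\eta_i)}{\gamma_i},\qquad R=\sum_{i=1}^N\frac1{T_i}.
\end{equation}
If $\gamma_i\eta_i\ge1$ for some $i$, we set $R=\infty$.

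Given $\eta\in[0,1)$ and its parameters \eqref{eq:param}, define
\[
D(u)=\begin{cases}
M\cos u-\sin u,&0\le u\le r,\\
\cos(u-r)-p\sin(u-r),&r\le u\le T,\\
p,&u\ge T,
\end{cases}
\]
and let $E(u)=\int_0^uD$ and $Y(t)=\int_0^tD(u\bmod T)\,du$.

\begin{lem}\label{lem:D}
The function $D$ is continuous, with $D(0)=M$, $D(r)=1$ and $D(T)=p$. On $(0,T)$ it is strictly decreasing and $p\le-D'\le M$. Moreover, $E(r)=M-1$, $E(T)=\kappa$ and
\begin{equation}\label{eq:eig}
Y(u+\eta)=D(T-u),\qquad 0\le u\le T .
\end{equation}
\end{lem}

\begin{proof}
Let $\bar r=T-r$. From $M=\tan(\frac\pi4+\frac r2)$ and $p=\tan(\frac\pi4-\frac{\bar r}2)$ we get
\[
\begin{array}{ll}
M\cos r-\sin r=1,&\quad M\sin r+\cos r=M,\\
\cos\bar r-p\sin\bar r=p,&\quad \sin\bar r+p\cos\bar r=1 .
\end{array}
\]
This gives the values of $D$ and $E$. Since $r,\bar r\le\pi/2$, we have $D'<0$, and hence $D\ge p\ge0$. As $D''=-D$ on both arcs, $-D'$ increases from $1$ to $M$ on $[0,r]$ and from $p$ to $1$ on $[r,T]$.

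For $u\le\bar r$, the left-hand side of \eqref{eq:eig} is $m\kappa+E(r+u)$, and both sides equal $p\cos u+\sin u$. For $u=\bar r+v$, the left-hand side is $1+E(v)$, and both sides equal $\cos v+M\sin v$.
\end{proof}

Identity \eqref{eq:eig} says that, for the signal $Y$ sampled with period $T$ and delay $\eta$, the error is a time-reversed copy of the derivative.

\section{ISS under bounded sampling intervals}

\begin{lem}\label{lem:upper}
Let $\eta\in[0,1)$. Consider a locally finite set of sampling instants on $\R$ whose gaps are at most $T=\Theta(\eta)$. Then for every nonnegative $d\in L_2(\R)$
\[
\int_\R\Big(\int_{\sigma(t)}^{t+\eta}d(s)\,ds\Big)^2dt\le\int_\R d(s)^2ds .
\]
\end{lem}

\begin{proof}
We apply the Schur test. Let $\Lambda(u)=D(T-u)$, which is increasing, and put
\[
\lambda(t)=\Lambda(t-\sigma(t)),\qquad w(s)=\Lambda(\sigma^+(s)-s).
\]
We claim that for every interval $J$ of length $|J|$
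\begin{equation}\label{eq:window}
\int_J\lambda\le Y(|J|),\qquad \int_Jw\le Y(|J|).
\end{equation}
For $v\in[0,T]$, the set $\{\lambda>\Lambda(v)\}$ consists of intervals of length at most $T-v$, separated by intervals of length at least $v$. So it meets any interval of length at most $T$ in measure at most $T-v$. If $|J|=nT+u$ with $0\le u<T$, it meets $J$ in measure at most
\[
n(T-v)+\min\{u,T-v\}.
\]
This is the measure of $\{t\in[0,|J|]:D(t\bmod T)>\Lambda(v)\}$. For levels below $\Lambda(0)$ the corresponding comparison is trivial. Integration over all levels proves \eqref{eq:window} for $\lambda$, and reversal of time proves it for $w$.

By \eqref{eq:window} and \eqref{eq:eig},
\[
\int_{\sigma(t)}^{t+\eta}w\le\lambda(t),\qquad \int_{s-\eta}^{\sigma^+(s)}\lambda\le w(s).
\]
By the Cauchy--Schwarz inequality and Fubini's theorem, the left-hand side in the lemma is at most
\[
\int_\R\lambda(t)\int_{\sigma(t)}^{t+\eta}\frac{d(s)^2}{w(s)}\,ds\,dt
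=\int_\R\frac{d(s)^2}{w(s)}\int_{s-\eta}^{\sigma^+(s)}\lambda(t)\,dt\,ds\le\int_\R d^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:suff}
Let $\gamma_i\eta_i<1$ and $\bar T_i<T_i$ for $i=1,\dots,N$. Suppose that node $i$ first transmits no later than $\bar T_i$, and that its transmissions are at most $\bar T_i$ apart. Then the NCS is ISS for every plant in $\cP(\gamma)$. In particular, for every $f>R$ this holds under a protocol with rate $f$ and burst size $N$ that samples each node periodically.
\end{thm}

\begin{proof}
It is enough to show that for all small $\alpha>0$ and all $t\geq0$
\begin{equation}\label{eq:G}
\int_0^te^{2\alpha s}\big(|\Gamma\eps|^2-|\dot y|^2\big)ds\le c_0|\eps(0)|^2 .
\end{equation}
Indeed, \eqref{eq:diss} stays valid when $\alpha$ is decreased. Multiplying it by $e^{2\alpha s}$ and integrating, we obtain
\[
V(x(t))\le e^{-2\alpha t}\big(V(x(0))+c_0|\eps(0)|^2\big)+\frac{c_3}{2\alpha}\|\omega\|_\infty^2 .
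\]

Choose $\gamma_i'>\gamma_i$ with $\bar T_i\le\Theta(\gamma_i'\eta_i)/\gamma_i'$. Add the instants $0,-\bar T_i,-2\bar T_i,\dots$ to those of node $i$, and put $\dot y_i=0$ for negative times. Every sample taken up to time $s-\eta_i$ has arrived by time $s$. Hence
\[
|\eps_i(s)|\le\int_{\sigma(s-\eta_i)}^s|\dot y_i|+|\eps_i(0)|\,{\bf 1}_{[0,\bar T_i+\eta_i]}(s).
\]
The range of integration has length at most $\bar T_i+\eta_i$. Rescale time by $\gamma_i'$ and apply Lemma \ref{lem:upper} to $e^{\alpha s}|\dot y_i(s)|$, truncated at $t$. In the norm of $L_2(0,t)$ this gives
\[
\|e^{\alpha s}\eps_i\|\le\frac{e^{\alpha(\bar T_i+\eta_i)}}{\gamma_i'}\|e^{\alpha s}\dot y_i\|+c_0|\eps_i(0)| .
\]
For small $\alpha$ the coefficient is less than $1/\gamma_i$, and \eqref{eq:G} follows. For the last assertion take the periods $\bar T_i=T_iR/f$.
\end{proof}

\begin{rk}\label{rk:gain}
Applying Lemma \ref{lem:upper} to periodic sampling and an input that is constant on a long interval, we get $\eta+\Theta(\eta)/2\le1$. Thus $T_i\le2(1/\gamma_i-\eta_i)$.
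\end{rk}

\section{Instability under arbitrary protocols}

The next lemma is the central estimate of the paper; see Appendix \ref{app:A} for its proof. Its signal depends only on the time since the last sample, so it can be generated causally against any protocol.

\begin{lem}\label{lem:lower}
For every $\eta\in[0,1)$ there is $c>0$ with the following property. Take any $L$-periodic set of sampling instants with $n\ge1$ instants per period, and let
\[
\dot y(t)=D(t-\sigma(t)),\qquad \eps(t)=y(t)-y(\sigma(t-\eta)).
\]
Then
\begin{equation}\label{eq:lower}
\int_0^L(\eps^2-\dot y^2)\,dt\ge c\,\big(L-n\Theta(\eta)\big).
\end{equation}
\end{lem}

To turn a surplus of error energy into instability, we use the following linear plant with state $x=(\xi,y)\in\R\times\R^N$:
\begin{equation}\label{eq:bad}
\begin{array}{l}
\dot\xi=-a(t)\xi+\theta(t)^T\Gamma(y-\hat y),\\[2pt]
\dot y=-\mu y+\vartheta(t)\xi,\qquad (a(t),\theta(t),\vartheta(t))\in\Pi .
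\end{array}
\end{equation}
Here $\mu>0$ and $\Pi\subset\R^{1+2N}$ is a polytope. This plant has the form considered in \cite{LFH}, with $K=I$ and time-varying polytopic uncertainty. The state $\xi$ stores the surplus.

\begin{lem}\label{lem:real}
Given $\gamma$ and $H,L>0$, there are $q>1$ and a plant \eqref{eq:bad} in $\cP(\gamma)$ with the following property. Let $y$ be locally absolutely continuous with $y(0)=0$, let $\hat y$ be a held signal, and let $\lambda$ be measurable. Suppose that on each block $I_j=[jL,(j+1)L)$, $j\in\Z_+$,
\[
|\dot y|\le Hq^j,\qquad|\Gamma\lambda|\le Hq^j,\qquad\lambda_i(\eps_i-\lambda_i)\ge0\quad(i=1,\dots,N),
\]
\[
\int_{I_j}\big(|\Gamma\lambda|^2-|\dot y|^2\big)dt\ge q^{2j}.
\]
Then there are an initial value $\xi(0)$ and a parameter trajectory in $\Pi$, determined causally by these signals, for which the plant driven by $\hat y$ has output $y$ and satisfies $\xi\ge q^j$ on $I_j$.
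\end{lem}

\begin{proof}
Let $X=H^2L+2$ and define $q>1$ by $q^2X=X+1/2$. On $I_j$ we have $|y|\le H'q^j$, where $H'=HLq/(q-1)$. Set $\xi(0)=\sqrt X$ and
\[
\theta=\frac{\Gamma\lambda}\xi,\qquad\vartheta=\frac{\dot y+\mu y}\xi,\qquad a=\mu+\frac{|\theta|^2+|\vartheta|^2}2 .
\]
The second equation of \eqref{eq:bad} then holds. The first one becomes a linear equation for $\xi^2$:
\[
\begin{aligned}
(\xi^2)'&=-2\mu\xi^2+2\lambda^T\Gamma^2\eps-|\Gamma\lambda|^2-|\dot y+\mu y|^2\\
&\ge-2\mu\xi^2+|\Gamma\lambda|^2-|\dot y+\mu y|^2 .
\end{aligned}
\]
Suppose that $\xi(jL)^2\ge Xq^{2j}$. For $\mu\le1$ and $t\in I_j$, variation of constants gives
\[
\xi(t)^2\ge(X-c_0\mu)q^{2j}+\int_{jL}^t\big(|\Gamma\lambda|^2-|\dot y|^2\big)ds,
\]
where $c_0$ depends only on $H$ and $L$. Fix $\mu\le1$ with $c_0\mu\le1/2$. Then $\xi^2\ge q^{2j}$ on $I_j$, and
\[
\xi((j+1)L)^2\ge(X+1/2)q^{2j}=Xq^{2j+2}.
\]
By induction these bounds hold for all $j$. In particular, $|\theta|,|\vartheta|\le H+H'$.

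The parameters thus stay in a fixed compact subset of the interior of the convex set $\{2a\ge\mu+|\theta|^2+|\vartheta|^2\}$. Let $\Pi$ be a polytope between these two sets. For $V=\xi^2+\mu|y|^2$ and any parameters in $\Pi$,
\[
\dot V+|\dot y|^2=-(2a-|\vartheta|^2)\xi^2+2\xi\theta^T\Gamma\eps-\mu^2|y|^2\le-\mu V+|\Gamma\eps|^2 .
\]
So the plant belongs to $\cP(\gamma)$.
\end{proof}

\begin{thm}\label{thm:nec}
Let $0<f<R$ and $N_0\ge0$. There is a plant \eqref{eq:bad} in $\cP(\gamma)$ such that, for the constant delays $\eta_i$ and every protocol with rate $f$ and burst size $N_0$, some parameter trajectory in $\Pi$ produces an exponentially growing solution. For a random protocol, this trajectory depends causally on the realized transmissions.
\end{thm}

\begin{proof}
The class $\cP(\gamma)$ shrinks when the gains are decreased, and $T_i\to0$ as $\gamma_i\eta_i\uparrow1$. So we may assume that $\gamma_i\eta_i<1$ for all $i$.

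\emph{One node on one block.} First let $\gamma_i=1$, and omit the index. Let $L\ge1$. Take any $n$ instants in $[0,L)$, one of which is $0$, and let $\dot y=D(t-\sigma(t))$. Put
\[
\lambda(t)=y(t)-y\big(\sigma((t-\eta)_+)\big).
\]
We claim that, with $c_0$ depending only on $\eta$,
\begin{equation}\label{eq:block}
\int_0^L(\lambda^2-\dot y^2)\,dt\ge c(L-nT)-c_0L^{2/3}.
\end{equation}
Let $\ell=\lambda(L^-)$. The function $\lambda$ starts at $0$, has slope at most $M$, and jumps only downwards. Hence $\int_0^L\lambda^2\ge\ell^3/(3M)$. If $\ell^3\ge3M(c+M^2)L$, then \eqref{eq:block} follows from $\dot y\le M$.

Otherwise $\ell\le c_0L^{1/3}$. Extend the instants $L$-periodically. The error in Lemma \ref{lem:lower} equals $\lambda$ on $[\eta,L)$ and is at most $\ell+M$ on $[0,\eta)$. So \eqref{eq:block} follows from \eqref{eq:lower}.

\emph{All nodes.} Let $D_i$ and $c^{(i)}$ correspond to the normalized delay $\gamma_i\eta_i$. On a block of length $L$, take
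\[
\dot y_i(t)=(c^{(i)}T_i)^{-1/2}\,D_i\big(\gamma_i(t-\sigma_i(t))\big),
\]
where $\sigma_i$ refers to the transmissions of node $i$ and to the start of the block. Define $\lambda_i$ as above. The total number of these instants is at most $fL+N_0+N$. Rescaling \eqref{eq:block} and summing over the nodes, we obtain
\[
\int\big(|\Gamma\lambda|^2-|\dot y|^2\big)dt\ge(R-f)L-N_0-N-c_0L^{2/3}.
\]
Fix $L$ so large that the right-hand side is at least $1$. Then $|\dot y|$ and $|\Gamma\lambda|$ are bounded by a constant $H$ that does not depend on the protocol.

Take $q$ and the plant from Lemma \ref{lem:real}. Start with $y(0)=\hat y(0)=0$, and use the above signals, multiplied by $q^j$, on $I_j$. They depend only on past transmissions, so the closed-loop solution is constructed from one transmission to the next. Each $y_i$ is nondecreasing, and $\lambda_i$ is the part of $\eps_i$ accumulated in the current block. Hence $0\le\lambda_i\le\eps_i$, and Lemma \ref{lem:real} gives $\xi\ge q^j$ on $I_j$.
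\end{proof}

Theorems \ref{thm:suff} and \ref{thm:nec} show that $R$ is the infimum of the rates at which ISS can be guaranteed on $\cP(\gamma)$. In particular, no finite rate suffices if some $\gamma_i\eta_i\ge1$.

From now on, \emph{equal nodes} means that $\gamma_i=\gamma$ and $\eta_i=\eta$ for all $i$, with $\gamma\eta<1$. We then write $T(\gamma,\eta)=\Theta(\gamma\eta)/\gamma$.

\begin{cor}\label{cor:RR}
Consider equal nodes and one transmission at each instant $s_k$, with $s_0=0$.
\begin{itemize}
\item[(i)] If $Nh<T(\gamma,\eta)$, then under RR every plant in $\cP(\gamma)$ is ISS, for all variable intervals $s_{k+1}-s_k\le h$ and all variable delays in $[0,\eta]$.
\item[(ii)] If $Nh>T(\gamma,\eta)$, then for $s_k=kh$ and the constant delay $\eta$, some plant in $\cP(\gamma)$ is stabilized by no protocol.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:suff} with $\bar T_i=Nh$, and Theorem \ref{thm:nec} with $f=1/h$ and $N_0=1$.
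\end{proof}

\begin{rk}
For unequal nodes and $s_k=kh$, the condition $hR\le1$ is necessary, and $hR<1/2$ is sufficient. For the latter, choose powers of two $\nu_i$ with $T_i/2\le\nu_ih<T_i$. Then $\sum_i1/\nu_i<1$, so there are disjoint residue classes modulo the $\nu_i$, as in pinwheel scheduling \cite{Holte}. Serve node $i$ on its class and apply Theorem \ref{thm:suff}.
\end{rk}

\section{TOD protocol: small and non-small delays}

We compare TOD with the optimal interval $T(\gamma,\eta)/N$ of Corollary \ref{cor:RR}. The first result shows what TOD does achieve; see Appendix \ref{app:B} for the proof.

\begin{thm}\label{thm:todpos}
Consider $N\ge2$ equal nodes under TOD with $Q_i=I$, where $s_0=0$ and $0<s_{k+1}-s_k\le h$. Every plant in $\cP(\gamma)$ is ISS in each of the following cases:
\begin{itemize}
\item[(i)] $Nh<T(\gamma,\eta)$, $\eta\le h$, and each packet arrives no later than the next transmission;
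\item[(ii)] $Nh<\frac\pi2(1/\gamma-\eta)$, with arbitrary delays in $[0,\eta]$.
\end{itemize}
The inequality in {\rm (ii)} holds whenever $Nh<\frac\pi4T(\gamma,\eta)$.
\end{thm}

The restriction to small delays in (i) cannot be dropped. The following result is proved in Appendix \ref{app:C}.

\begin{thm}\label{thm:todneg}
Let $N\ge2$ and $(N-1)h<\eta<Nh$. There are a gain $\gamma$ with $Nh<T(\gamma,\eta)$ and a plant \eqref{eq:bad} in $\cP(\gamma)$ with the following properties.
\begin{itemize}
\item[(i)] Under RR it is ISS for all intervals up to $h$ and all delays up to $\eta$.
\item[(ii)] For $s_k=kh$, the constant delay $\eta$ and any weights $Q_1,\dots,Q_N>0$, some parameter trajectory produces an exponentially growing solution under weighted TOD.
\end{itemize}
\end{thm}

\begin{rk}
TOD ranks the nodes by $e_i$, which ignores the packets in flight. In the proof, two nodes are made to tie while only one of them has a packet in flight. TOD then exchanges their places in the cycle, and the exchange produces a surplus of error energy.

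For $N=2$ the theorem applies as soon as $\eta$ exceeds $h$. Consequently, for $h<\eta<2h$, any condition that certifies both protocols, such as the two-node LMIs of \cite{LFH}, must reject some plants that are ISS under RR.
\end{rk}

\section{Examples}

\subsection{Example 1: an integer number of packets in flight}

If the delay equals $m$ critical intervals, then \eqref{eq:param} gives
\[
\gamma T=2\arctan\frac1{2m+1},\qquad\eta=mT .
\]
Table 1 compares this value with two sufficient bounds. The first treats the link as a time-varying delay bounded by $T+\eta$ \cite{KL}. The second adds the gain $\eta$ of the delay to the gain $2T/\pi$ of \cite{Mir07}.

\begin{table}[h]
\centering
\caption{Admissible values of $\gamma T$, where $T=Nh$ under RR}
\smallskip
\begin{tabular}{|l|c|c|c|c|}\hline
$m$&0&1&2&3\\ \hline
$\gamma\eta$&0&0.644&0.790&0.851\\ \hline\hline
$1-\gamma\eta$&1.000&0.356&0.210&0.149\\ \hline
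$\frac\pi2(1-\gamma\eta)$&1.571&0.560&0.331&0.233\\ \hline
$\Theta(\gamma\eta)$ (exact, all protocols)&1.571&0.644&0.395&0.284\\ \hline
\end{tabular}
\end{table}

For instance, take two nodes with $\gamma_1=1$, $\eta_1=0.6435$ and $\gamma_2=2$, $\eta_2=0.3948$. Their critical rate is $R\approx6.62$. Without delays it would be $6/\pi\approx1.91$.

\subsection{Example 2: two nodes under TOD}

Take $m=0$ and $p=0.9$ in \eqref{eq:param}. Then $\eta\approx0.602$ and $h=T/2\approx0.354$, so $\eta/h\approx1.70$. By Corollary \ref{cor:RR}, RR guarantees ISS for every $\gamma<1$.

In the motion of Appendix \ref{app:C}, the nodes first alternate with increments $1$ and $1.678$ per period. Then TOD serves the second node twice in a row, and the increments become $1.596$ and $1.082$. The exchange yields a surplus of about $0.0019$. This is small, but it can be repeated, and it destabilizes a plant with $\gamma$ close to $1$.

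\section{Conclusions}

For ZOH receivers and the plant class $\cP(\gamma)$, the critical transmission rate over all causal protocols has been found for all values of the delays. It is a sum of explicit contributions of the nodes, and periodic sampling achieves every larger rate. For equal nodes RR is optimal, whereas TOD is optimal for small delays and can be strictly worse for non-small ones.

These are worst-case statements over $\cP(\gamma)$. For an individual plant, LMIs such as those of \cite{LFH} may allow longer intervals. We have not decided the boundary case $f=R$. The exact MATI of TOD for non-small delays, and the critical rate for receivers with predictors, remain to be determined.

\appendix
\section{Proof of Lemma \ref{lem:lower}}\label{app:A}

Let $\sigma_k$ be the sampling instants, $S_k=\sigma_{k+1}-\sigma_k$, and let $J$ be the left-hand side of \eqref{eq:lower}. Sums over $k$ and integrals without limits are taken over one period, so they are invariant under shifts. If all $S_k=T$, then $\eps(t+\eta)=D(T-(t-\sigma(t)))$ by \eqref{eq:eig}, and hence $J=0$.

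In each case below we find a function $G$ such that
\[
J\ge\sum_kG(S_k),\qquad G(S)\ge c(S-T).
\]
This proves the lemma.

\subsection*{The case $m=0$}

Here $r=\eta$ and $E(T)=1$. On $[0,\eta]$ we have $1+E=-D'$. Therefore, with $I=\int_0^\eta E$,
\begin{equation}\label{eq:pI}
\eta+I=M-1=p .
\end{equation}
Put $a_k=y(\sigma_k)-y(\sigma_{k-1})=E(S_{k-1})$. Telescoping over the packets in flight gives
\[
\eps(t)^2=\big(y(t)-y(\sigma(t))\big)^2+\sum_{k:\;t-\eta<\sigma_k\le t}\Big[a_k^2+2a_k\big(y(t)-y(\sigma_k)\big)\Big].
\]
Since $D$ is nonincreasing, $y(\sigma_k+u)-y(\sigma_k)\ge E(u)$ for $u\ge0$. Hence $J\ge\sum_kG(S_k)$, where
\[
G(S)=\int_0^S(E^2-D^2)+\eta E(S)^2+2IE(S).
\]
Equality holds if all $S_k=T$, so $G(T)=0$. We have
\[
G'=E^2-D^2+2D(\eta E+I).
\]
For $S\le T$, \eqref{eq:pI} gives $G'\le1-D^2+2pD\le1+p^2$. For $S\ge T$ we have $D=p$ and $E\ge1$, so $G'\ge1+p^2$. Thus $G(S)\ge(1+p^2)(S-T)$.

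\subsection*{The case $m\ge1$}

Let $\varphi=D-p$ on $[0,\infty)$. This function decreases from $\kappa$ to $0$ on $[0,T]$ and vanishes afterwards. Put
\[
\beta(u)=\int_0^u\varphi\quad(u\ge0),\qquad\beta(u)=\kappa u\quad(u<0),\qquad\beta_*=\beta(T).
\]
Then $\beta\in C^1(\R)$, $\beta\le\beta_*$ and $\beta''\ge-M$. In particular,
\begin{equation}\label{eq:tail}
\beta_*-\beta(S)\le\tfrac M2(S-T)^2 .
\end{equation}
The function $\tilde y(t)=y(t)-pt$ has derivative $\varphi(t-\sigma(t))$. For every $j$ and every real $u$,
\begin{equation}\label{eq:sub}
\tilde y(\sigma_j+u)-\tilde y(\sigma_j)\ge\beta(u).
\end{equation}
For $u\ge0$ this holds because $\varphi$ is nonincreasing, and for $u<0$ because $\varphi\le\kappa$.

\emph{Step 1: linearization.} Let $\lambda(t)=D(\sigma^+(t)-t)$. Then $\int\lambda^2=\int\dot y^2$. From $\eps^2\ge2\lambda\eps-\lambda^2$ we get
\[
\frac J2\ge\int\lambda(t)\eps(t+\eta)\,dt-\int\dot y^2 .
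\]
Write $\lambda(t)=p+\varphi(\sigma^+(t)-t)$. For the constant part we use Fubini's theorem:
\[
\int\eps(t+\eta)\,dt=\sum_k\int_0^{S_k}(p+\varphi(u))(S_k-u+\eta)\,du .
\]
For the other part we put $t=\sigma_{k+1}-u$. Then
\[
\eps(t+\eta)=p(S_k-u+\eta)+Z_k(u),\qquad Z_k(u)=\tilde y(\sigma_{k+1}+\eta-u)-\tilde y(\sigma_k).
\]
Consequently,
\begin{equation}\label{eq:step1}
\frac J2\ge\sum_k\Big[G_0(S_k)+\int_0^{S_k}\varphi(u)Z_k(u)\,du\Big],
\end{equation}
where
\[
G_0(S)=\int_0^S\Big[(p^2+2p\varphi(u))(S-u+\eta)-(p+\varphi(u))^2\Big]du .
\]

\emph{Step 2: decoupling of the intervals.} For $u\in[0,T]$ write $\eta-u=\nu T+v$. Here $\nu=\nu(u)$ equals $m$ for $u\le r$ and $m-1$ for $u>r$, and $v=v(u)\in[0,T]$. Put
\[
\begin{aligned}
B_0&=\int_0^T\varphi\,(\nu+1)\,du=m\beta_*+\beta(r),\\
W&=\int_0^T\varphi\,\nu^2du=(m-1)^2\beta_*+(2m-1)\beta(r).
\end{aligned}
\]
Since $Y(\eta)=p\eta+B_0$, identity \eqref{eq:eig} at $u=0$ gives
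\begin{equation}\label{eq:B}
B_0=p(1-\eta).
\end{equation}
Let $\Delta_k=\sum_{l=1}^\nu(S_{k+l}-T)$. Then $\sigma_{k+1}+\eta-u=\sigma_{k+1+\nu}+v-\Delta_k$, and \eqref{eq:sub} yields
\[
Z_k(u)\ge\underline Z_k(u):=\sum_{l=0}^\nu\beta(S_{k+l})+\beta(v-\Delta_k).
\]

We now replace the upper limit $S_k$ in \eqref{eq:step1} by $T$. Nothing changes if $S_k\ge T$. If $S=S_k<T$, then $\underline Z_k\le\beta(S)+(\nu+1)\beta_*$, and so
\[
\begin{aligned}
\int_S^T\varphi\,\underline Z_k
&\le\big(\beta(S)+m\beta_*\big)\big(\beta_*-\beta(S)\big)+\beta_*\big(\beta(r)-\beta(S)\big)_+\\
&\le(B_0+\beta_*)\big(\beta_*-\beta(S)\big).
\end{aligned}
\]
The last step uses $\beta_*(\beta(r)-\beta(S))_+\le\beta(r)(\beta_*-\beta(S))$.

Next,
\[
\beta(v-\Delta_k)\ge\beta(v)-\varphi(v)\Delta_k-\tfrac M2\Delta_k^2,
\]
while
\[
\sum_k\Delta_k=\nu\sum_k(S_k-T),\qquad\sum_k\Delta_k^2\le\nu^2\sum_k(S_k-T)^2 .
\]
Inserting these bounds in \eqref{eq:step1}, we obtain $J\ge\sum_kG(S_k)$ with
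\begin{equation}\label{eq:Gm}
\begin{aligned}
\tfrac12G(S)={}&G_0(S)+B_0\beta(S)-(B_0+\beta_*)\big(\beta_*-\beta(S)\big)-\tfrac M2W(S-T)^2\\
&+\int_0^T\varphi(u)\big[\beta(v)-\nu\varphi(v)(S-T)\big]du .
\end{aligned}
\end{equation}
If all $S_k=T$, every inequality above is an equality. Hence $G(T)=0$.

\emph{Step 3: a supporting line.} Let $G_1=G_0+2B_0\beta$. By \eqref{eq:B},
\[
G_1'(S)=p^2(S+\eta-1)+2p\beta(S)-\varphi(S)^2 .
\]
Since $\beta$ and $-\varphi^2$ are nondecreasing, $G_1''\ge p^2$. Up to an affine function, the right-hand side of \eqref{eq:Gm} is
\[
G_1(S)-\beta_*\big(\beta_*-\beta(S)\big)-\tfrac M2W(S-T)^2 .
\]
Using \eqref{eq:tail} and putting $c=G'(T)$, we find
\[
G(S)\ge c(S-T)+\big[p^2-M(\beta_*+W)\big](S-T)^2 .
\]

We show that the bracket is nonnegative. Since $-\varphi'\ge p$ on $(0,T)$,
\[
\beta_*\le\frac1p\int_0^T\varphi\,(-\varphi')=\frac{\kappa^2}{2p}.
\]
Also $p\ge m\kappa$, so $M\le p(m+1)/m$. Therefore $M\beta_*\le(m+1)\kappa^2/(2m)$.

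If $m\ge2$, we use $W\le m^2\beta_*$ and obtain
\[
M(\beta_*+W)\le\frac{(m+1)(m^2+1)}{2m}\,\kappa^2\le m^2\kappa^2\le p^2 .
\]
If $m=1$, then $M=p+\frac12$, $M\beta_*\le\frac14$ and $W=\beta(r)\le E(r)=p-\frac12$. Hence
\[
M(\beta_*+W)\le\tfrac14+\big(p^2-\tfrac14\big)=p^2 .
\]
This proves \eqref{eq:lower} with a constant $c$ that depends only on $\eta$.

It remains to check that $c>0$. Take all gaps equal to a small $S<T$. Then $0\le\eps\le M(\eta+S)$ and $\dot y\ge D(S)$. Since $\eta<1$ and $D(0)=M$, we have $J<0$ for small $S$. By \eqref{eq:lower}, this forces $c>0$. \qed

\section{Proof of Theorem \ref{thm:todpos}}\label{app:B}

(i) Choose $\gamma'>\gamma$ with $T(\gamma',\eta)=Nh$, and rescale time so that $\gamma'=1$. Then $T=Nh>\eta$, so $m=0$. Recall that $T-\eta=\pi/2-2\arctan p$. Put
\[
P_j=\tan(\arctan p+jh),\qquad j=0,\dots,N-1 .
\]
These numbers are finite and increasing in $j$. For $0\le S\le\theta<\pi/2$ and any absolutely continuous $z$,
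\begin{equation}\label{eq:ric}
\int_0^S\big(|z|^2-|\dot z|^2\big)dt+\tan(\theta-S)|z(S)|^2\le\tan\theta\,|z(0)|^2 .
\end{equation}
This follows by differentiating $\tan(\theta-t)|z(t)|^2$ and completing the square.

Let $U_k$ be the minimum of $\sum_iP_{j(i)}|e_i(s_k)|^2$ over all bijections $j(\cdot)$ from the nodes to $\{0,\dots,N-1\}$. By the rearrangement inequality, some minimizer assigns $j=0$ to the node chosen by TOD. We show that
\begin{equation}\label{eq:U}
\int_{s_k}^{s_{k+1}}\big(|\eps|^2-|\dot y|^2\big)dt\le U_k-U_{k+1}.
\end{equation}
To do so, we replace each index $j\ge1$ by $j-1$, and the index $0$ by $N-1$.

A node with index $j\ge1$ has no packet in flight, so $\eps_i=e_i$. By \eqref{eq:ric}, its part of the integral is at most $P_j|e_i(s_k)|^2-P_{j-1}|e_i(s_{k+1})|^2$.

For the active node, shift $s_k$ to $0$ and put $a=|e_i(s_k)|$. Let $z(t)=\int_0^t|\dot y_i|$, continued as a constant from $s_{k+1}$ to $h$. Then $|\eps_i|\le a+z$ before time $\eta$, and $|\eps_i|\le z$ afterwards. So it suffices to prove
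\begin{equation}\label{eq:active}
\int_0^\eta\big((a+z)^2-\dot z^2\big)+\int_\eta^h(z^2-\dot z^2)+P_{N-1}z(h)^2\le pa^2 .
\end{equation}
If $\eta=0$, apply \eqref{eq:ric} on $[\delta,h]$ with $\theta=\pi/2-\delta$, and let $\delta\to0$. This works because $z(\delta)^2\cot\delta\le\int_0^\delta\dot z^2$.

If $\eta>0$, then \eqref{eq:ric} with $\tan\theta=1/p$ bounds the last two terms on the left by $z(\eta)^2/p$. Let $X(t)=\int_0^t\dot z^2/D$. On $[0,\eta]$ the Cauchy--Schwarz inequality gives
\[
(a+z)^2\le(1+E)(a^2+X)=-D'\,(a^2+X),\qquad z(\eta)^2\le pX(\eta).
\]
Integrating by parts, with $D(0)=1+p$ and $D(\eta)=1$, we get
\[
\int_0^\eta(a+z)^2\le pa^2+\int_0^\eta\dot z^2-X(\eta).
\]
This proves \eqref{eq:active}, and hence \eqref{eq:U}.

The bounds $|e_i(s_{k+1})|\le|\eps_i(t)|+\int_{s_k}^{s_{k+1}}|\dot y_i|$ for $t\in[s_k,s_{k+1})$ imply
\[
(s_{k+1}-s_k)U_{k+1}\le c_0\int_{s_k}^{s_{k+1}}\big(|\eps|^2+|\dot y|^2\big)dt .
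\]
Fix $t$ and freeze $y$ after $t$. Multiply \eqref{eq:U} by $e^{2\alpha s_k}$ and sum over $s_k\le t$. For small $\alpha$ we obtain
\begin{equation}\label{eq:todgain}
\int_0^te^{2\alpha s}|\eps|^2ds\le(1+c_0\alpha)\int_0^te^{2\alpha s}|\dot y|^2ds+c_0|\eps(0)|^2 .
\end{equation}
Since $\gamma<1$, this gives \eqref{eq:G} and ISS.

(ii) The decisions of TOD do not depend on the delays. We may therefore apply \eqref{eq:todgain} with zero delay to the signal $e$. In the original time scale and in the norm of $L_2(0,t)$, it reads
\[
\|e^{\alpha s}e\|\le\frac{2Nh}\pi(1+c_0\alpha)\|e^{\alpha s}\dot y\|+c_0|\eps(0)| .
\]
Put $e=\eps(0)$ and $\dot y=0$ for negative times. Then
\[
|\eps_i(s)|\le|e_i(s-\eta)|+\int_{s-\eta}^s|\dot y_i|
\]
for almost all $s$. By Minkowski's inequality, \eqref{eq:G} holds if $\gamma(\eta+2Nh/\pi)<1$. The last assertion of the theorem follows from Remark \ref{rk:gain}. \qed

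\section{Proof of Theorem \ref{thm:todneg}}\label{app:C}

Rescale time so that $T(1,\eta)=Nh$. Then $T=Nh$, $m=0$, $r=\eta$ and $0<p<1$. Part (i) holds for every $\gamma<1$ by Corollary \ref{cor:RR}. For part (ii) we construct a motion of $y$ that obeys TOD and has a positive energy surplus. All outputs are scalar.

\emph{Step 1: constants.} Put
\[
\zeta=\eta-(N-1)h\in(0,h),\qquad\nu=\tan(\arctan p+h),\qquad b=\frac1{E(T-h)} .
\]
Since $\arctan M=\arctan p+T/2$ and $h\le T/2$, we have $p<\nu\le M$. Write $z_\nu(t)=\cos t+\nu\sin t$ and $z_M(t)=\cos t+M\sin t$, and let $\rho=z_\nu(h)$. Then
\[
z_M=1+E\ \hbox{ on }[0,\eta],\qquad z_\nu(t)=\rho E(T-h+t)\ \hbox{ on }[\zeta,h].
\]
In the second identity, both sides solve $\ddot z=-z$ and have value $\rho$ and slope $p\rho$ at $t=h$. In particular, $z_\nu(\zeta)=p\rho$ and $\dot z_\nu(\zeta)=\rho$. From $z_\nu(0)=1$ we get
\begin{equation}\label{eq:rho}
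1/\rho=\cos h-p\sin h=p\cos\zeta-\sin\zeta .
\end{equation}

On $[0,\zeta]$ define $w(t)=bE(T-h+t)-z_\nu(t)$. Then
\[
\ddot w+w=-b,\qquad w(0)=0,\qquad w(\zeta)=p(b-\rho),\qquad\dot w(\zeta)=b-\rho .
\]
Multiplying the equation by $\sin t$, integrating and using \eqref{eq:rho}, we find
\[
b-\rho=b\rho(1-\cos\zeta)>0 .
\]
By concavity of $E$, $bp=E(\eta)/E(T-h)\le\eta/(T-h)<2$. By \eqref{eq:pI}, $p>h$, so \eqref{eq:rho} gives $1-1/\rho\ge2(1-\cos h)$. Hence
\begin{equation}\label{eq:order}
1<\rho<b,\qquad0<w(\zeta)<\rho-1 .
\end{equation}
Extend $w$ as a constant to $[\zeta,\eta]$, and put $b'=1+b-\rho\in(1,b)$.

\emph{Step 2: the motion.} Call a sampling interval $[\sigma,\sigma+T]$ of a node \emph{regular with amplitude $a$} if $y_i(\sigma+t)-y_i(\sigma)=aE(t)$ on it. We let the nodes transmit in the cyclic order $1,2,3,\dots,N$ before time $0$, and in the order $2,1,3,\dots,N$ from time $0$ on.

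\begin{itemize}
\item Node 1 transmits at $-jT$, $j\ge1$, and at $h+jT$, $j\ge0$. Its intervals are regular with amplitude $1$ before $-T$, and with amplitude $\rho$ after $h$. On its \emph{central piece} $[-T,h]$, the error $e_1(t)$ equals $E(T+t)$ for $t\le0$ and $z_\nu(t)$ for $t\ge0$.
\item Node 2 transmits at $h-jT$, $j\ge1$, and at $jT$, $j\ge0$. Its intervals are regular with amplitude $b$ before $h-T$, and with amplitude $b'$ after $T$. On its central piece $[h-T,T]$, the error $e_2(t)$ equals $bE(T-h+t)$ for $t\le0$, $E(t)+w(t)$ for $0<t\le\eta$, and $b'E(t)$ for $t\ge\eta$.
\item Node $i\ge3$ transmits at $(i-1)h+jT$, $j\in\Z$. All its intervals are regular with amplitude $\rho$. Its central piece is the interval containing $0$.
\end{itemize}

We compare the errors at the transmission instants. At the instants $-jT$, $j\ge0$, nodes 1 and 2 tie with error $1$, and all other errors are at most $\rho/b<1$. At every other instant the scheduled node has error $b$, $\rho$ or $b'$, all greater than $1$. The unscheduled nodes then have errors at most $bE(T-h)=1$, with one exception. At the instants $h,\dots,T-h$, the error of node 2 is at most $E(T-h)+w(\zeta)$. By \eqref{eq:order} this is less than $\rho$, which is the error of the scheduled node. Thus, apart from the ties, the scheduled node leads by a fixed positive margin.

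\emph{Step 3: the surplus.} For a regular interval or a central piece of node $i$, define its \emph{surplus} as
\[
\int(\eps_i^2-\dot y_i^2)\,dt+p\,(a_{\rm end}^2-a_{\rm start}^2).
\]
Here $a_{\rm start}$ and $a_{\rm end}$ are the values of $e_i$ just before the transmissions at its ends. For a regular interval the integral equals
\[
\eta a_{\rm start}^2+2Ia_{\rm start}a_{\rm end}-(\eta+2I)a_{\rm end}^2 ,
\]
because it vanishes when $a_{\rm start}=a_{\rm end}$. By \eqref{eq:pI}, the surplus of a regular interval is therefore
\begin{equation}\label{eq:regular}
-I(a_{\rm start}-a_{\rm end})^2 .
\end{equation}

For the central piece of node 1, the integral over $[-T,0]$ is zero and $\int_0^h(z_\nu^2-\dot z_\nu^2)=\nu-p\rho^2$. Its surplus is $\nu-p>0$.

We compare the central piece of node 2 with the regular interval $[h-T,h]$ of amplitude $b$, whose surplus is zero. The two coincide before time $0$. Note that $\int_\eta^T(E^2-D^2)=0$, and put
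\[
\Omega=\int_0^\zeta(w^2-\dot w^2)+\frac{w(\zeta)^2}p .
\]
For the regular interval, the integral after time $0$ plus $pa_{\rm end}^2$ is
\[
\begin{aligned}
&\int_0^\zeta\big[(b+z_\nu+w)^2-(\dot z_\nu+\dot w)^2\big]+\frac{(z_\nu(\zeta)+w(\zeta))^2}p\\
&\qquad=\int_0^\zeta\big[b^2+2b(z_\nu+w)\big]+\nu+\Omega .
\end{aligned}
\]
The other cross terms between $z_\nu$ and $w$ vanish on integration by parts, because $w(0)=0$ and $\dot z_\nu(\zeta)=z_\nu(\zeta)/p$.

For the central piece, $\eps_2=b+z_M+w$ on $[0,\zeta)$, $\eps_2=z_M+w$ on $[\zeta,\eta)$, and $\eps_2=b'E$ on $[\eta,T)$. The same quantity is now
\[
\begin{aligned}
&\int_0^\zeta\big[b^2+2b(z_M+w)\big]+\int_0^\eta\big[(z_M+w)^2-(\dot z_M+\dot w)^2\big]+\frac{(p+w(\zeta))^2}p\\
&\qquad=\int_0^\zeta\big[b^2+2b(z_M+w)\big]+p+\Omega+(\eta-\zeta)w(\zeta)^2 ,
\end{aligned}
\]
where we used $z_M(\eta)=M$ and $\dot z_M(\eta)=1$. The surplus of this piece is the difference of the two expressions. Adding the surplus $\nu-p$ of node 1, we obtain
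\[
\Sigma=2b(M-\nu)(1-\cos\zeta)+(\eta-\zeta)w(\zeta)^2>0 .
\]

\emph{Step 4: breaking the ties and truncating.} For each node, number the central piece by $0$ and the other intervals consecutively by $j=\pm1,\pm2,\dots$ Let $\chi\in(0,1)$. On piece $j$, multiply $\dot y_i$ by
\[
\chi^{|j|+1}\ \ (i=1),\qquad\chi^{|j|+2}\ \ (i=2,\ j\ne0),\qquad\chi^{|j|}\ \ (i\ge3),
\]
and leave the central piece of node 2 unchanged. Node 1 now wins strictly at $-jT$, $j\ge1$, and node 2 wins strictly at $0$. At any instant the factors of the nodes differ by a bounded power of $\chi$. So for $\chi$ close to $1$ all other comparisons are preserved, and the schedule is the one produced by TOD with equal weights.

The integral $J_i=\int_\R(\eps_i^2-\dot y_i^2)$ is the sum of the surpluses of node $i$. By \eqref{eq:regular}, the regular intervals contribute $O(1-\chi)$ in total. Thus, as $\chi\to1$,
\[
J_1\to\nu-p,\qquad J_1+J_2\to\Sigma,\qquad J_i\to0\quad(i\ge3).
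\]
Fix $\chi$ so that
\begin{equation}\label{eq:margin}
\min\{J_1,\,J_1+J_2\}-\sum_{i\ge3}|J_i|>0 .
\end{equation}

Let $L_1$ be a large multiple of $h$. Start from rest with zero errors at time $-L_1-h$, and move $y$ linearly so that $e(-L_1)$ takes its value in the above motion. Follow that motion until $L_1$, and then freeze $y$. TOD resets all $e_i$ within $N$ further transmissions, and all $\eps_i$ vanish at most $\eta$ later. The motion decays exponentially in both directions of time, so \eqref{eq:margin} persists for large $L_1$. We have obtained a bounded motion on a block of length $L\in h\Z_+$ that begins and ends with zero errors and obeys TOD.

\emph{Step 5: weights.} Relabel the nodes and normalize the weights so that $1=Q_1\le Q_i$ for all $i$. Replace $y_i$ by $y_i/\sqrt{Q_i}$. Weighted TOD then produces the same schedule, and
\[
\int\big(|\eps|^2-|\dot y|^2\big)dt=\sum_i\frac{J_i}{Q_i}
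\]
is at least the left-hand side of \eqref{eq:margin}. This lower bound, and the upper bounds on $|\eps|$ and $|\dot y|$, do not depend on the weights.

Hence there is $\gamma<1$ such that, after multiplication of the motion by a constant,
\[
\int\big(\gamma^2|\eps|^2-|\dot y|^2\big)dt\ge1,\qquad|\dot y|\le H,\qquad\gamma|\eps|\le H,
\]
with $\gamma$ and $H$ independent of the weights. Take $q$ and the plant from Lemma \ref{lem:real}. Repeat the motion on the blocks $I_j$, with $\dot y$ multiplied by $q^j$, and put $\lambda=\eps$. The lemma gives an exponentially growing solution under weighted TOD. \qed

\begin{thebibliography}{99}

\bibitem{AH1} D.~J. Antunes and J.~P. Hespanha, Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control, arXiv:2310.17031, 2023.

\bibitem{AH2} D.~J. Antunes and J.~P. Hespanha, Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate, arXiv:2310.17033, 2023.

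\bibitem{CKF} M. Cantoni, C.-Y. Kao and M.~A. Fabbro, Integral quadratic constraints for asynchronous sample-and-hold links, arXiv:1912.10323, 2019.

\bibitem{CTN} D. Carnevale, A.~R. Teel and D. Ne\v{s}i\'c, A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems, {\it IEEE Trans. Automat. Control}, 52 (2007), 892--897.

\bibitem{DHWH} M.~C.~F. Donkers, W.~P.~M.~H. Heemels, N. van de Wouw and L. Hetel, Stability analysis of networked control systems using a switched linear systems approach, {\it IEEE Trans. Automat. Control}, 56 (2011), 2101--2115.

\bibitem{GC} J.~C. Geromel and P. Colaneri, Stability and stabilization of discrete time switched systems, {\it Internat. J. Control}, 79 (2006), 719--728.

\bibitem{HTWN} W.~P.~M.~H. Heemels, A.~R. Teel, N. van de Wouw and D. Ne\v{s}i\'c, Networked control systems with communication constraints: tradeoffs between transmission intervals, delays and performance, {\it IEEE Trans. Automat. Control}, 55 (2010), 1781--1796.

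\bibitem{Holte} R. Holte, A. Mok, L. Rosier, I. Tulchinsky and D. Varvel, The pinwheel: a real-time scheduling problem, in {\it Proc. 22nd Hawaii Int. Conf. on System Sciences}, 1989, 693--702.

\bibitem{KL} C.-Y. Kao and B. Lincoln, Simple stability criteria for systems with time-varying delays, {\it Automatica}, 40 (2004), 1429--1434.

\bibitem{LFH12} K. Liu, E. Fridman and L. Hetel, Stability and $L_2$-gain analysis of networked control systems under Round-Robin scheduling: a time-delay approach, {\it Systems Control Lett.}, 61 (2012), 666--675.

\bibitem{LFH} K. Liu, E. Fridman and L. Hetel, Networked control systems in the presence of scheduling protocols and communication delays, {\it SIAM J. Control Optim.}, 53 (2015), 1768--1788; arXiv:1408.0147.

\bibitem{Mir07} L. Mirkin, Some remarks on the use of time-varying delay to model sample-and-hold circuits, {\it IEEE Trans. Automat. Control}, 52 (2007), 1109--1112.

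\bibitem{Mir15} L. Mirkin, Intermittent redesign of analog controllers via the Youla parameter, arXiv:1510.00184, 2015.

\bibitem{NT} D. Ne\v{s}i\'c and A.~R. Teel, Input-output stability properties of networked control systems, {\it IEEE Trans. Automat. Control}, 49 (2004), 1650--1667.

\bibitem{Sh} J.~S. Shamma, Robust stability with time-varying structured uncertainty, {\it IEEE Trans. Automat. Control}, 39 (1994), 714--724.

\bibitem{SH} M. Steinberger and M. Horn, A non-conservative stability criterion for networked control systems with time-varying packet delays, arXiv:2103.16514, 2021.

\bibitem{TH} D. Toli\'c and S. Hirche, Stabilizing transmission intervals for nonlinear delayed networked control systems, arXiv:1604.04421, 2016.

\bibitem{WYB} G.~C. Walsh, H. Ye and L.~G. Bushnell, Stability analysis of networked control systems, {\it IEEE Trans. Control Syst. Technol.}, 10 (2002), 438--446.

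\end{thebibliography}

\end{document}
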